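# Auditing Pricing Algorithms without Their Price Distributions via Structural Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical audits for algorithmic collusion estimate a seller's calibrated regret, and they usually require the distribution from which every price was drawn. However, these distributions are often unrecorded or confidential. Hartline, Wang and Zhang asked whether a test for small learning rates can reliably remove this requirement. We prove that no such test exists, and show that a bound on the seller's model complexity removes it instead. Our audit uses an estimated policy gradient as the empirical risk and applies structural risk minimization (SRM) to a hierarchy of seller models. With $T$ rounds and minimum exploration probability $\alpha$, an unknown model of complexity $L$ adds only $O(L/(\alpha T))$ to the estimation error, even under adversarial demand. A matching lower bound shows that the largest complexity auditable at accuracy $\varepsilon$ is $\Theta(\alpha\varepsilon T)$. In particular cases the learning rate is known to be small. We show that the distributions can then be dropped without changing the order of the sample size exactly when this rate is $O(\varepsilon\alpha^2)$.

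## I. Introduction

Pricing is increasingly delegated to learning algorithms, which can reach supra-competitive prices without communicating [1]. One response is to inspect their code. Another is to audit their data. Building on the inference of preferences from regret [2], Hartline, Long and Zhang [3] call a seller plausibly non-collusive if, for some admissible cost, no remapping of its prices would have earned much more. Their audit estimates this calibrated regret by importance weighting, so the seller must disclose its price distribution in every round.

Hartline, Wang and Zhang [4] refine the audit and point out that such disclosure is often impractical. For sellers whose distributions change slowly, they substitute empirical frequencies over time windows. In [4, Remark 1.1] they leave open how to test for a small learning rate from data, so that the distributions can be reliably dispensed with. Windows are also inaccurate. At learning rate $\eta$, a window of length $n$ has sampling error of order $n^{-1/2}$ and drift error $n\eta$, which balance at $\eta^{1/3}$.

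Unknown action probabilities have been studied in off-policy evaluation. The works [5], [6] treat logs without such probabilities in i.i.d. environments. Wang and Shah [7] show that a sparse logistic propensity model permits root-$n$ estimation even when the outcome model is arbitrary. This is the closest precedent for our fast rate, and a related question for general function classes is raised in [8]. Those works concern independent samples. In an audit, both the seller and the market react to the past.

Our starting point is the work of Qu, He, Duan and Chen [9] on inverse reinforcement learning. They score a reward by the policy gradient estimated from demonstrations, and use SRM to trade this risk against model complexity. An audit also asks whether some reward makes the observed behavior stationary. Here, though, the reward is simple and the policy model, which [9] takes as given, is unknown. We therefore place the hierarchy on the policy. This leads to three contributions.

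- We construct an SRM audit that needs neither the price distributions nor a small learning rate. Model complexity enters its error as $L/(\alpha T)$, whereas the usual plug-in analysis gives a square root.
- For sellers with learning rate $\eta$, we give a polynomial-time audit whose additional error is $2\eta/\alpha^2$, which is linear in $\eta$.
- We answer the question of [4] in the negative, and prove that the resulting thresholds on complexity, misspecification and learning rate are optimal up to constants.

Section II formulates the problem. Section III develops the audits, Section IV gives the lower bounds, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries and Problem of Interest

### A. Auditing with Unknown Price Distributions

Let $\mathcal P\subset[0,1]$ contain $k\ge2$ prices. Round $t$ has a public covariate $z_t$, a price distribution $\pi_t$, and a nonincreasing demand curve $x_t:\mathcal P\to[0,1]$. These may depend arbitrarily on the past and on hidden signals. Let $\mathcal F_t$ contain all of this information, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the price $p_t$ is drawn from $\pi_t$. We call such a process a *scenario*. As in [3], we require exploration.

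**Assumption 1.** For a known $\alpha>0$, we have $\pi_t(q)\ge\alpha$ for all $t$ and $q$.

In particular, $\alpha\le1/k\le1/2$. At cost $c\in[0,1]$, the reward is $r_t^c(q)=(q-c)x_t(q)\in[-1,1]$. For a remapping $\sigma:\mathcal P\to\mathcal P$ and a closed interval $\mathcal C\subset[0,1]$ of admissible costs, define

$$
G(\sigma,c)=\frac1T\sum_{t=1}^T\sum_p\pi_t(p)\big[r_t^c(\sigma(p))-r_t^c(p)\big],\qquad
R=\min_{c\in\mathcal C}\max_\sigma G(\sigma,c).
$$

The random variable $R$ is the plausible calibrated regret of [3].

**Problem 1.** Given only the log $\mathcal T=(z_t,p_t,x_t(p_t))_{t\le T}$, pass or fail the seller so that

$$
\Pr(\text{pass},\,R\ge2\varepsilon)+\Pr(\text{fail},\,R\le\varepsilon)\le\delta .
$$

A rule that achieves this in every scenario of a family is an *$(\varepsilon,\delta)$-audit* for that family. Throughout, $\varepsilon,\delta\in(0,1)$.

### B. Regret as a Policy Gradient

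For a distribution $\mu$ with all entries at least $\alpha$, let $\mu^\sigma$ be the law of $\sigma(p)$ when $p\sim\mu$. Set

$$
h_\mu(q)=\mu^\sigma(q)/\mu(q)\in[0,1/\alpha],
$$

where the dependence on $\sigma$ is suppressed. Hold the demand fixed and consider the policies $(1-\theta)\pi_t+\theta\pi_t^\sigma$. The derivative of their average reward at $\theta=0$ is $G(\sigma,c)$, and their score function is $h_{\pi_t}-1$. Thus $R$ is small when some admissible reward leaves no direction with a large policy gradient.

### C. Concentration

**Proposition 1.** Let $Z_t$ be bounded and $\mathcal F_{t+1}$-measurable, and let $\Lambda>0$. With probability at least $1-e^{-\Lambda}$,

$$
\sum_tZ_t\le\sum_t\ln\mathbb E_te^{Z_t}+\Lambda .
$$

This is Markov's inequality for a product of mean one. If $Z_t\in[0,1]$, then $\ln\mathbb E_te^{Z_t}\le2\mathbb E_tZ_t$. If $Z_t\le1$ and $\mathbb E_tZ_t=0$, then $\ln\mathbb E_te^{Z_t}\le\mathbb E_tZ_t^2$.

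## III. SRM Scheme for Auditing with Unknown Price Distributions

In this section, $\Lambda=k\ln k+\ln(7/\delta)$ and $\alpha T\ge\Lambda$. Since $G$ is affine in $c$, it suffices to estimate it at $c\in\{0,1\}$. We fix such a $c$ and a remapping $\sigma$, and write $r_t=r_t^c$.

### A. Empirical Risk Based on Policy Gradient

A *baseline* is an $\mathcal F_t$-measurable function $b_t:\mathcal P\to[-1,1]$. Its residual is $\Delta_t=r_t(p_t)-b_t(p_t)$. An auditor who knew $\pi_t$ could use

$$
Y_t=b_t(\sigma(p_t))-r_t(p_t)+h_{\pi_t}(p_t)\Delta_t. \tag{1}
$$

For $b_t=0$ this is REINFORCE [10]. In general it has the doubly robust form of [11].

**Lemma 1.** For any sequence of baselines, with probability at least $1-2e^{-\Lambda}$,

$$
\Big|\frac1T\sum_tY_t-G(\sigma,c)\Big|\le7\sqrt{\frac{\Lambda}{\alpha T}}.
$$

*Proof.* Appendix A. ∎

Only the last term of (1) involves $\pi_t$. Since Lemma 1 holds for every baseline, we are free to choose one that makes the sum of these terms insensitive to $\pi_t$.

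Given estimates $\hat G(\sigma,0)$ and $\hat G(\sigma,1)$, the minimized empirical risk is

$$
\hat R=\min_{c\in\mathcal C}\max_\sigma\big[(1-c)\hat G(\sigma,0)+c\,\hat G(\sigma,1)\big]. \tag{2}
$$

The seller passes if $\hat R<3\varepsilon/2$. This decision is correct whenever $|\hat R-R|<\varepsilon/2$.

### B. SRM Scheme for Auditing

A *seller model* $g$ maps the past log and $z_t$ to a distribution $g_t$ with entries at least $\alpha$. Let $\Pi$ be a countable set of models with penalties satisfying $\sum_ge^{-L(g)}\le1$. For a hierarchy of finite classes $\Pi_1,\Pi_2,\dots$, take

$$
L(g)=\ln|\Pi_j|+\ln(j(j+1)),
$$

where $\Pi_j$ is the first class containing $g$. The approximation error of $g$ on the realized run is $\rho(g)=\max_t\|g_t-\pi_t\|_1$.

We forecast $\pi_t$ by weighting each model according to its penalized log loss, as in mixture density estimation [12]:

$$
f_t=\frac{\sum_gW_t(g)\,g_t}{\sum_gW_t(g)},\qquad W_t(g)=e^{-L(g)}\prod_{s<t}g_s(p_s). \tag{3}
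$$

Let $u_t^g=h_{f_t}-h_{g_t}$. Replacing $f$ by $g$ in the gradient estimate changes it by $\frac1T\sum_tu_t^g(p_t)\Delta_t$. Algorithm 1 chooses the baseline to keep this discrepancy small for all models at once, relative to their penalties. It combines the product update of [13] with defensive forecasting [14].

> **Algorithm 1: SRM audit without price distributions**
>
> **Input:** the log $\mathcal T$, the models $\Pi$ and the penalties $L$.
>
> 1. Compute $f_1,\dots,f_T$ by (3).
> 2. For each $\sigma$ and $c\in\{0,1\}$, set $v_1^\pm(g)=e^{-L(g)}/2$. For $t=1,\dots,T$, set
>    - $D_t=\sum_g\big(v_t^+(g)-v_t^-(g)\big)u_t^g$;
>    - $b_t(q)=\operatorname{sign}D_t(q)$ for all $q$, and $\Delta_t=r_t(p_t)-b_t(p_t)$;
>    - $v_{t+1}^\pm(g)=v_t^\pm(g)\big(1\pm\frac\alpha4u_t^g(p_t)\Delta_t\big)$.
> 3. Let $\hat G(\sigma,c)=\frac1T\sum_t\big[b_t(\sigma(p_t))-r_t(p_t)+h_{f_t}(p_t)\Delta_t\big]$.
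>
> **Output:** pass if $\hat R$ in (2) is below $3\varepsilon/2$, and fail otherwise.

**Lemma 2.** On every log and for every $g\in\Pi$,

$$
\Big|\sum_tu_t^g(p_t)\Delta_t\Big|\le\frac{4(L(g)+1)}\alpha+\alpha\sum_tu_t^g(p_t)^2.
$$

*Proof.* Appendix B. ∎

If the $\Delta_t$ were independent random signs, a bound of this form would describe the offset Rademacher complexity of the class [15]. The baseline enforces it for adversarial residuals.

**Theorem 1 (SRM learning bound).** In every scenario, with probability at least $1-\delta$, Algorithm 1 satisfies

$$
|\hat R-R|\le7\sqrt{\frac\Lambda{\alpha T}}+\frac{150\Lambda}{\alpha T}
+\inf_{g:\,\rho(g)\le\alpha}\Big(\frac{64\rho(g)}\alpha+\frac{100L(g)}{\alpha T}\Big). \tag{4}
$$

Consequently, for $T\ge1600\Lambda/(\alpha\varepsilon^2)$, it is an $(\varepsilon,\delta)$-audit for all scenarios in which, almost surely, some $g\in\Pi$ satisfies

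$$
L(g)\le\frac{\alpha\varepsilon T}{1000},\qquad\rho(g)\le\frac{\alpha\varepsilon}{1000}.
$$

*Proof.* Appendix C. ∎

The algorithm does not need to know the correct level of the hierarchy, and the model $g$ in (4) may depend on the run. For a seller in a finite class $\Pi$, the number of rounds needed is

$$
O\Big(\frac{\Lambda}{\alpha\varepsilon^2}+\frac{\ln|\Pi|}{\alpha\varepsilon}\Big).
$$

**Remark 1.** The proof uses neither the monotonicity of demand nor the fact that $\sigma$ is the same in every round. One may let $\sigma$ send all prices to the action that a fixed target policy selects at $z_t$. Then (4), with $\Lambda=\ln(7/\delta)$, bounds the error in estimating that policy's advantage over an unknown, adaptive logging policy, for arbitrary rewards in $[-1,1]$.

### C. Slow Learning Case

Define the realized learning rate by

$$
\eta=\frac1T\sum_{t<T}\|\pi_{t+1}-\pi_t\|_\infty .
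$$

When $\eta$ is known to be small, an explicit baseline suffices. Let $b_t(q)$ be the reward observed when $q$ was last posted before round $t$, or zero if it has not been posted. We drop the last term of (1) altogether:

$$
\hat G(\sigma,c)=\frac1T\sum_t\big[b_t(\sigma(p_t))-r_t(p_t)\big]. \tag{5}
$$

Each observation is reused until its price recurs. The waiting time therefore acts as an inverse probability, as in geometric resampling [16], but it is read from the log itself. The maximum over $\sigma$ separates across prices, so (2) is a linear program of polynomial size.

**Theorem 2.** In every scenario, with probability at least $1-\delta$, the estimate (5) satisfies

$$
|\hat R-R|\le8\sqrt{\frac\Lambda{\alpha T}}+\frac{2\eta}{\alpha^2}.
$$

For $T\ge1600\Lambda/(\alpha\varepsilon^2)$, it gives an $(\varepsilon,\delta)$-audit for all scenarios with $\eta\le\varepsilon\alpha^2/8$.

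*Proof.* Appendix D. ∎

### D. Candidate Seller Models

A natural hierarchy lists pricing algorithms by their number of parameters. Suppose a family $g^\theta$, $\theta\in[0,1]^d$, satisfies $\|g_t^\theta-g_t^{\theta'}\|_1\le B\|\theta-\theta'\|_\infty$ with $B\ge1$. A grid with $\lceil BT\rceil^d$ points approximates each member with $\rho\le1/T$. For this family, the last term of (4) is $O(d\ln(BT)/(\alpha T))$. It stays within the order of the first term until $d\ln(BT)$ reaches $\sqrt{\alpha T\Lambda}$.

Limited private information is also allowed. Suppose the algorithm reads a hidden signal that takes $n$ values and changes at most $S$ times. Including one model for each signal path increases the penalty by at most $(S+1)\ln(nT)$. Since (4) holds for all models simultaneously, the signal may be correlated with demand and may react to past prices.

## IV. Lower Bounds

The next theorem shows that the assumptions above cannot be checked from the log and that their thresholds cannot be enlarged. The constructions correlate prices and demand through hidden random signs, a device from semiparametric lower bounds [17]. Part (ii) compresses the signs by soft covering [18].

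**Theorem 3.** Let $k\ge2$, $\alpha\le1/(k+2)$, $\varepsilon\le1/256$ and $T\ge1/(\alpha\varepsilon^2)$. There is a set of $k$ prices for which the following hold, even with the known cost $\mathcal C=\{0\}$.

*(i) No test.* There are two scenarios whose logs have exactly the same law.

- In the first, $\pi_t$ equals a constant distribution $\bar\pi$, and $\Pr(R\le\varepsilon)\ge0.999$.
- In the second, $\Pr(R\ge2\varepsilon)\ge0.999$. Moreover, $\|\pi_t-\bar\pi\|_1$ and $\|\pi_{t+1}-\pi_t\|_\infty$ are always at most $192\alpha\varepsilon$.

*(ii) Complexity.* There is a class $\Pi$ with $\ln|\Pi|\le145\alpha\varepsilon T$ such that no $(\varepsilon,1/4)$-audit exists for sellers that follow a member of $\Pi$ exactly.

*(iii) Learning rate.* If $T\le2^{-31}\eta_0/(\alpha\varepsilon)^3$, no $(\varepsilon,1/4)$-audit exists for sellers with $\max_t\|\pi_{t+1}-\pi_t\|_\infty\le\eta_0$.

*Proof.* Appendix E. ∎

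Part (i) answers the question of [4]. Consider any learning-rate test followed by any audit. If the combination passes the competitive seller with learning rate zero, it passes the second seller with the same probability, however long the log is. In the construction, the second seller's learning rate does not vanish as $T$ grows.

For $\delta=1/4$ and $T\ge1600\Lambda/(\alpha\varepsilon^2)$, parts (i) and (ii) match Theorem 1. The largest tolerable misspecification is $\Theta(\alpha\varepsilon)$, and the largest complexity that can always be audited is $\Theta(\alpha\varepsilon T)$, with absolute constants.

For fixed $k$, part (iii) matches Theorem 2. Logs of length $\Theta(1/(\alpha\varepsilon^2))$ suffice if and only if the promised learning rate is $O(\varepsilon\alpha^2)$.

## V. Conclusion

No test of the learning rate can replace the disclosure of price distributions. A bound on the seller's complexity can, and SRM with a policy-gradient risk attains the optimal threshold. A promised learning rate of order $\varepsilon\alpha^2$ can as well.

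Both audits rely on Assumption 1, so the price draws must be unpredictable to the market. Algorithm 1 enumerates models and remappings, and we make no efficiency claim for it. For promised learning rates between $\varepsilon\alpha^2$ and $\varepsilon\alpha$, we have shown that longer logs are necessary but have not determined their optimal length.

## Appendix A: Proof of Lemma 1

We have

$$
\mathbb E_tb_t(\sigma(p_t))=\langle\pi_t^\sigma,b_t\rangle,\qquad
\mathbb E_t[h_{\pi_t}(p_t)\Delta_t]=\langle\pi_t^\sigma,r_t-b_t\rangle .
$$

Hence $\frac1T\sum_t\mathbb E_tY_t=G(\sigma,c)$. Next, $|Y_t|\le2+2h_{\pi_t}(p_t)$ and

$$
\mathbb E_th_{\pi_t}(p_t)^2=\sum_q\pi_t^\sigma(q)^2/\pi_t(q)\le1/\alpha .
$$

Since $\alpha\le1/2$, it follows that $|Y_t-\mathbb E_tY_t|\le4/\alpha$ and $\mathbb E_tY_t^2\le12/\alpha$.

Apply Proposition 1 to $\pm\lambda(Y_t-\mathbb E_tY_t)$ with $\lambda=\frac14\sqrt{\alpha\Lambda/T}\le\alpha/4$. This gives

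$$
\Big|\sum_t(Y_t-\mathbb E_tY_t)\Big|\le\frac{12\lambda T}\alpha+\frac\Lambda\lambda=7\sqrt{T\Lambda/\alpha}.\qquad∎
$$

## Appendix B: Proof of Lemma 2

Since $|u_t^g|\le1/\alpha$ and $|\Delta_t|\le2$, every update factor lies in $[1/2,3/2]$. In round $t$, the total weight $\sum_g(v_t^+(g)+v_t^-(g))$ changes by

$$
\frac\alpha4D_t(p_t)\Delta_t=\frac\alpha4\big(D_t(p_t)r_t(p_t)-|D_t(p_t)|\big)\le0.
$$

The total starts at no more than one, so $v_{T+1}^\pm(g)\le1$. Take logarithms and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$:

$$
\pm\frac\alpha4\sum_tu_t^g(p_t)\Delta_t\le L(g)+\ln2+\frac{\alpha^2}4\sum_tu_t^g(p_t)^2.
$$

Multiplying by $4/\alpha$ proves the claim. ∎

## Appendix C: Proof of Theorem 1

Write

$$
w_t=h_{\pi_t}(p_t),\qquad U_t=h_{f_t}(p_t)-w_t,\qquad H_t^2=\sum_q\big(\sqrt{f_t(q)}-\sqrt{\pi_t(q)}\big)^2 .
$$

Note that $f_t\ge\alpha$, because $f_t$ is a mixture of models.

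*Step 1: forecast error.* Apply Proposition 1 to $Z_t=\frac12\ln(f_t(p_t)/\pi_t(p_t))$, for which $\mathbb E_te^{Z_t}=1-H_t^2/2$. Except with probability $e^{-\Lambda}$,

$$
\sum_tH_t^2\le\sum_t\ln\frac{\pi_t(p_t)}{f_t(p_t)}+2\Lambda .
$$

The normalizers in (3) telescope, so $\prod_tf_t(p_t)\ge e^{-L(g)}\prod_tg_t(p_t)$ for every $g$.

Now apply Proposition 1 to $\ln(\pi_t(p_t)/g_t(p_t))$ with parameter $\Lambda+L(g)$, and take a union bound over $g$. Except with probability $e^{-\Lambda}$, all $g$ satisfy

$$
\sum_t\ln\frac{\pi_t(p_t)}{g_t(p_t)}\le\sum_t\sum_q\frac{(\pi_t(q)-g_t(q))^2}{g_t(q)}+L(g)+\Lambda .
$$

The double sum is at most $T\rho(g)^2/\alpha$. Therefore, for all $g$ with $\rho(g)\le\alpha$,

$$
\sum_tH_t^2\le2L(g)+3\Lambda+T\rho(g). \tag{6}
$$

*Step 2: weight error.* Omit the index $t$ and decompose

$$
h_f-h_\pi=\frac{f^\sigma(\pi-f)}{f\pi}+\frac{f^\sigma-\pi^\sigma}{\pi}.
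$$

Pointwise, $(\pi-f)^2/(f\pi)\le4(\sqrt f-\sqrt\pi)^2/\alpha$. Also $\|f^\sigma-\pi^\sigma\|_1\le\|f-\pi\|_1\le2H$. Hence

$$
\mathbb E_tU_t^2\le\frac2\alpha\sum_q\frac{(\pi-f)^2}{f\pi}+\frac2\alpha\|f-\pi\|_1^2\le\frac{12H_t^2}{\alpha^2}.
$$

The variables $\alpha^2U_t^2$ and $\alpha w_t$ lie in $[0,1]$, and $\mathbb E_tw_t=1$. By Proposition 1, except with probability $2e^{-\Lambda}$,

$$
\alpha^2\sum_tU_t^2\le24\sum_tH_t^2+\Lambda,\qquad\sum_tw_t\le2T+\Lambda/\alpha\le3T. \tag{7}
$$

*Step 3: comparison with (1).* Fix $g$ with $\rho=\rho(g)\le\alpha$. Let $L=L(g)$ and $d_t=h_{g_t}(p_t)-w_t$. From

$$
|h_g-h_\pi|\le\frac{|g^\sigma-\pi^\sigma|}g+h_\pi\frac{|\pi-g|}g
$$

and (7), we get $\sum_t|d_t|\le\frac\rho\alpha\sum_t(1+w_t)\le4T\rho/\alpha$.

Since $u_t^g(p_t)=U_t-d_t$ and $|d_t|\le1/\alpha$, we have $u_t^g(p_t)^2\le2U_t^2+2|d_t|/\alpha$. Lemma 2, (6) and (7) now give

$$
\begin{aligned}
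\Big|T\hat G(\sigma,c)-\sum_tY_t\Big|
&\le\Big|\sum_tu_t^g(p_t)\Delta_t\Big|+2\sum_t|d_t|\\
&\le\frac{4(L+1)}\alpha+2\alpha\sum_tU_t^2+4\sum_t|d_t|\\
&\le\frac{100L+150\Lambda+64T\rho}\alpha .
\end{aligned}
$$

The baseline of Algorithm 1 is $\mathcal F_t$-measurable, so Lemma 1 applies. Thus $|\hat G(\sigma,c)-G(\sigma,c)|$ is at most the right side of (4).

Step 1 is used once, (7) once for each $\sigma$, and Lemma 1 once for each $\sigma$ and $c\in\{0,1\}$. The total failure probability is at most $(2+6k^k)e^{-\Lambda}\le\delta$. Convex combinations, maxima and minima preserve a uniform error bound, which proves (4).

Under the stated conditions, the right side of (4) is at most $(0.175+0.094+0.164)\varepsilon<\varepsilon/2$. ∎

## Appendix D: Proof of Theorem 2

Let $h_t=h_{\pi_t}$. The vector $b_{t+1}-b_t$ equals $\Delta_t$ at $p_t$ and zero elsewhere, and $b_1=0$. Summation by parts gives

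$$
\sum_th_t(p_t)\Delta_t=\langle h_T,b_{T+1}\rangle-\sum_{t<T}\langle h_{t+1}-h_t,b_{t+1}\rangle .
$$

We have $\|h_T\|_1\le1/\alpha$. Using $k\le1/\alpha$,

$$
\|h_{t+1}-h_t\|_1\le\frac{\|\pi_{t+1}-\pi_t\|_1}\alpha+\sum_q\pi_t^\sigma(q)\frac{|\pi_{t+1}(q)-\pi_t(q)|}{\alpha^2}
\le\frac{2\|\pi_{t+1}-\pi_t\|_\infty}{\alpha^2}.
$$

So on every run, (5) differs from $\frac1T\sum_tY_t$ by at most $1/(\alpha T)+2\eta/\alpha^2$. Apply Lemma 1 to all $2k^k$ pairs $(\sigma,c)$, and use $1/(\alpha T)\le\sqrt{\Lambda/(\alpha T)}$. This proves the bound. Under the stated conditions it is at most $0.45\varepsilon$. ∎

## Appendix E: Proof of Theorem 3

*The market.* There is one low price $1/2$, and there are $k-1$ high prices in $[1-\varepsilon,1]$. Demand is $1/4$ at every high price and $1/2+y_t/4$ at the low price, where $y_t\in[-1,1]$. This curve is nonincreasing. There are no covariates.

The seller posts the low price with probability $\nu_t\in[\alpha,3\alpha]$, and otherwise posts a uniformly random high price. Assumption 1 holds because $\alpha\le1/(k+2)$. The identity of the high price carries no information, so we record each round as "high" or $(\text{low},y_t)$.

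The low price earns $1/4+y_t/8$, and each high price earns between $1/4-\varepsilon/4$ and $1/4$. Hence

$$
R\le\frac\varepsilon4+\Big|\frac1{8T}\sum_ty_t\Big|\ \text{ if }\nu_t\equiv2\alpha,
\qquad
R\ge\frac1{8T}\sum_t(1-\nu_t)y_t\ \text{ always.} \tag{8}
$$

Our basic scenarios consist of independent blocks of length $\ell$ with $\alpha\ell\le1/4$. By Hoeffding's inequality, each average in (8) is within $\varepsilon/4$ of its mean, except with probability

$$
2e^{-2T\varepsilon^2/\ell}\le2e^{-8}<0.001. \tag{9}
$$

Suppose an $(\varepsilon,1/4)$-audit covers scenarios $0$ and $1$, whose logs have laws $P_0$ and $P_1$. Comparing the two probabilities of passing gives

$$
\mathrm{TV}(P_0,P_1)+\Pr\nolimits_0(R>\varepsilon)+\Pr\nolimits_1(R<2\varepsilon)\ge1/2. \tag{10}
$$

The same holds when scenario 1 is a mixture of covered scenarios.

**(i)** In scenario 0, let $\nu_t=2\alpha$ and let the $y_t$ be independent fair signs. In scenario 1, independently in each round, draw a hidden fair sign $\xi_t$ and then a sign $y_t$, with

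$$
\nu_t=2\alpha(1-a\xi_t),\qquad\mathbb E[y_t\mid\xi_t]=\beta(\xi_t+a).
$$

Here $a,\beta\in(0,1/2]$ and $a\beta=24\varepsilon$. Since $(1-a\xi)(\xi+a)=(1-a^2)\xi$,

$$
\Pr(\text{low},y\mid\xi)=\alpha\big[1-a\xi+y\beta(1-a^2)\xi\big]. \tag{11}
$$

Averaging over $\xi$ gives $\alpha$, so $P_1=P_0$.

In scenario 1, $\mathbb E[\nu_ty_t]=0$ and $\mathbb Ey_t=24\varepsilon$, so the second average in (8) has mean $3\varepsilon$. In scenario 0, the first average has mean zero. Both regret claims follow from (9) with $\ell=1$. Finally, choose $a=48\varepsilon$ and $\beta=1/2$. The two distances in the statement are then at most $4\alpha a=192\alpha\varepsilon$.

**(ii)** Use the same construction with $a=\beta=\sqrt{24\varepsilon}$. Each fixed sequence $\xi\in\{\pm1\}^T$ defines a seller model and a scenario, whose log has law $P_\xi$. By (11), the one-round chi-square divergence from scenario 0 is at most

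$$
\frac{4\alpha^2a^2}{1-2\alpha}+2\alpha(a^2+\beta^2)\le144\alpha\varepsilon .
$$

Thus $\chi^2(P_\xi\|P_0)\le e^{144\alpha\varepsilon T}$.

Draw $N=\lceil16e^{144\alpha\varepsilon T}\rceil$ sequences independently and uniformly, and let scenario 1 be their uniform mixture. The average of $P_\xi$ over uniform $\xi$ is $P_0$, so the cross terms in the chi-square divergence have mean zero. In expectation over the draw,

$$
\mathbb E\,\chi^2(P_1\|P_0)=\frac1N\,\mathbb E_\xi\,\chi^2(P_\xi\|P_0)\le\frac1{16}.
$$

It follows that $\mathbb E\,\mathrm{TV}(P_0,P_1)\le1/8$. By the argument in (i), $\mathbb E\Pr_1(R<2\varepsilon)\le0.001$. Some draw therefore violates (10).

Let $\Pi$ consist of the $N$ models of this draw and the constant model. Then $\ln|\Pi|\le144\alpha\varepsilon T+3\le145\alpha\varepsilon T$, because $\alpha\varepsilon T\ge256$.

**(iii)** If $\eta_0\ge192\alpha\varepsilon$, part (i) applies. Otherwise, set

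$$
a=128\varepsilon,\qquad\ell=2\lceil256\alpha\varepsilon/\eta_0\rceil\le1024\alpha\varepsilon/\eta_0 .
$$

The two conditions on $T$ imply $\eta_0\ge2^{31}\varepsilon\alpha^2$. Hence $\alpha\ell\le1/32$ and $T\ge4\ell$.

Divide time into blocks of length $\ell$. At position $i\in\{1,\dots,\ell\}$ of a block, let $s_t=2\min(i,\ell-i)/\ell$. These values average to $1/2$ over a block. In any leftover rounds, both scenarios use $\nu_t=2\alpha$ and $y_t=0$.

In scenario 1, each block has an independent hidden fair sign $\xi$, and

$$
\nu_t=2\alpha(1-a\xi s_t),\qquad y_t=(\xi+as_t)/2.
$$

Every step of $\pi_t$ has size at most $4\alpha a/\ell\le\eta_0$. We have $\mathbb E[\nu_ty_t]=0$ and $\mathbb Ey_t=as_t/2$. So the second average in (8) has mean at least $\frac34\cdot\frac a{32}=3\varepsilon$.

In scenario 0, let $\nu_t=2\alpha$ and $y_t=(\xi_t+as_t)/2$. Up to and including the block's first low posting, $\xi_t$ is a fresh sign with mean $-as_t$. Afterwards it keeps the value revealed by that posting.

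Given that no low posting precedes round $t$ in its block, $y_t$ has mean zero. Given a first posting at $\tau<t$, it has mean $a(s_t-s_\tau)/2$. The latter case has probability at most $2\alpha\ell$, so $|\mathbb Ey_t|\le a\alpha\ell\le4\varepsilon$. By (8) and (9), both $\Pr_0(R>\varepsilon)$ and $\Pr_1(R<2\varepsilon)$ are at most $0.001$.

It remains to compare the conditional laws of each round given the past log.

- *No earlier low posting in the block.* In scenario 1, the posterior mean of $\xi$ is
$$
m=\tanh\sum_{j}\operatorname{artanh}\frac{2\alpha as_j}{1-2\alpha}\le3\alpha a\ell,
$$
where $j$ runs over the earlier rounds of the block. A low posting that reveals $\xi$ has probability $\alpha(1-a\xi s_t)$ in scenario 0, and $1+m\xi$ times as much in scenario 1. The chi-square divergence is at most
$$
2\alpha m^2+\frac{(2\alpha am)^2}{1-2\alpha}\le3\alpha m^2\le\alpha^2a^2\ell .
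$$
- *An earlier low posting in the block.* This has probability at most $3\alpha\ell$. The sign is now known and only the posting probabilities differ, so the chi-square divergence is at most $3\alpha a^2$.

The chain rule and $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{KL}(P_1\|P_0)\le10T\alpha^2a^2\ell\le10\cdot2^{24}\,\frac{T(\alpha\varepsilon)^3}{\eta_0}<\frac18 .
$$

By Pinsker's inequality, $\mathrm{TV}(P_0,P_1)\le1/4$, which contradicts (10). ∎
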